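# Simplex-Like Algorithms for Market Equilibria by Shifting Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Mehta, Sohoni and Vishnoi gave Simplex-like algorithms for Fisher markets with spending constraint utilities and with perfect price discrimination. Their algorithms find exact equilibria in polynomial time if a sign problem of Cucker, Koiran and Smale is tractable, and otherwise yield approximation schemes. We give a short, self-contained proof of their theorem that also removes the algebraic hypothesis. It applies to every market of either kind with positive rational data whose segments are long enough for the market to clear. The algorithm walks along the edges of an adaptively chosen sequence of polyhedra, with a monotone linear potential on each. It never changes a utility. Instead it shifts bounds on the allocation, so that each complementary pivot path grows a single tree and is therefore short. The same argument covers both models and needs no non-degeneracy assumption.

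## 1 Introduction

**1.1 Two market models.** In a Fisher market, $m$ buyers with fixed budgets compete for $n$ divisible goods. An equilibrium consists of prices and optimal bundles at which all money is spent and all goods are sold. We study two extensions of the linear model. In both, a buyer's utility for a good is divided into linear *segments*. The spending constraint model [12] limits the money spent on a segment. The perfect price discrimination model [8] limits the quantity bought, and has a middleman who charges buyers for the utility they receive.

**1.2 Pivoting algorithms.** Both models admit polynomial-time flow algorithms [8, 12, 13, 14]. Pivoting algorithms for markets go back to Eaves [4], but they are harder to analyze. Garg, Mehta, Sohoni and Vishnoi [6] call an algorithm *Simplex-like* if it pivots on the 1-skeleta of a sequence of polyhedra, each with a potential function that is monotone along the path. They give such algorithms with polynomially many pivots.

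Their method rounds all utilities to powers of a rational number $\alpha$ very close to 1. A pivot then requires the sign at $\alpha$ of a sparse polynomial of exponential degree. Cucker, Koiran and Smale [2] asked whether such a sign can be found in polynomial time. The main theorem of [6] gives exact polynomial-time algorithms if the answer is yes, and FPTASs in any case.

**1.3 Our contribution.** We prove that theorem without its hypothesis. As in [6], all data are positive rationals. Every buyer and every good has at least one segment. Let $s$ be the number of segments, and let $W$ be the largest input number after denominators are cleared.

**Theorem 1.1 (Main Theorem).** *Consider a spending constraint market in which each buyer's segments can absorb its budget, or a perfect price discrimination market in which each good's segments can absorb its supply. A deterministic Simplex-like algorithm computes an exact equilibrium in time polynomial in the input length. It traces a continuous path on the 1-skeleta of a sequence of polyhedra, strictly increases a linear potential on each, and makes $O(s^3\log(2sW))$ pivots in total.*

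The conditions on the segments are necessary for the market to clear. An exact equilibrium meets every approximation guarantee, so the FPTAS statement of [6] follows as well.

The idea is to relax market clearing and remove the imbalance one small unit at a time. Before removing a unit, we find each allocation variable that lies within a unit of a bound, and move that bound to the variable's current value. Any variable that can still move then has a full unit of room. So the ensuing pivots add segments to a tree and never delete one, which bounds their number even at degenerate vertices. Scaling the unit, in the manner of Edmonds and Karp [5] and Végh [13], bounds the number of such rounds.

**1.4 Organization of the paper.** Section 2 presents a linear complementarity problem (LCP) that captures the spending constraint model, the algorithm, and the claims about its running time. Section 3 shows that the same LCP captures price discrimination. Section 4 contains the proofs, and Section 5 discusses earlier work.

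## 2 The algorithm and results

**2.1 The spending constraint model.** Buyer $i$ has money $M_i$, and each good has unit supply. A segment $e$ joins a buyer $i$ to a good $j$, and has a utility rate $U_e$ and a spending limit $B_e$. At prices $p>0$, buyer $i$ spreads its money over its segments, with $0\le q_e\le B_e$, so as to maximize $\sum_{e\ni i}U_eq_e/p_j$. The market clears if $\sum_{e\ni i}q_e=M_i$ for all $i$ and $\sum_{e\ni j}q_e=p_j$ for all $j$. An unlimited segment can be given the limit $2M_i$, so linear markets are included.

**2.2 One LCP for both models.** Take a bipartite multigraph with sides $L$ and $R$ and no isolated nodes. We call its $s$ edges *segments*, reserving "edge" and "vertex" for polyhedra. A segment is written $e=(u,v)$ with $u\in L$ and $v\in R$, and $w$ denotes a node on either side. There are at most $2s$ nodes.

The data are positive numbers $b_u,d_v,c_e,U_e$ with

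$$b_u\le\sum_{e\ni u}c_e\qquad(u\in L).\tag{2.1}$$

An instance of *type I* has $a_e=1$ for all $e$, and one of *type II* has $a_e=U_e$ for all $e$. The variables are $z_e,\gamma_e,\pi_w$. Define

$$\mathrm{ex}_u=b_u-\sum_{e\ni u}z_e,\qquad \mathrm{ex}_v=\sum_{e\ni v}a_ez_e-d_v\pi_v,$$

$$g_e=U_e\pi_u-\pi_v,\qquad \sigma_e=\gamma_e-g_e.$$

The LCP is

$$0\le z\le c,\qquad \pi,\gamma,\sigma\ge0,\tag{2.2}$$

$$z_e\sigma_e=(c_e-z_e)\gamma_e=0\quad\text{for all }e,\tag{2.3}$$

$$\mathrm{ex}_w=0\quad\text{for all }w.\tag{2.4}$$

Multiplying all of $b$ and $c$, or all of $d$, or all of $U$ by a constant only rescales the variables. We therefore take the data to be integers in $[1,W]$.

Call $e$ *tight* if $g_e=0$. Conditions (2.2) and (2.3) imply

$$g_e<0\Rightarrow z_e=0,\qquad g_e>0\Rightarrow z_e=c_e.\tag{2.5}$$

Conversely, (2.5) implies (2.3) when $\gamma_e=\max(g_e,0)$. The algorithm always uses this value of $\gamma_e$.

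**Lemma 2.1.** *Every solution of the LCP has $\pi>0$.*

*Proof.* Each $u\in L$ has a segment $e=(u,v)$ with $z_e>0$. Then $\pi_v>0$ by (2.4), and $\pi_u>0$ by (2.5). If some $v\in R$ had $\pi_v=0$, its segments would have $g_e>0$ and hence $z_e=c_e$, contradicting $\mathrm{ex}_v=0$. ∎

**Theorem 2.2 (LCP for Spending Constraints).** *Let $L$ be the buyers and $R$ the goods, and put $b=M$, $c=B$, $d=1$. A solution of the type I LCP gives an equilibrium with $q=z$ and $p_j=\pi_j$.*

*Proof.* Condition (2.4) is market clearing. By (2.5), buyer $i$ fills every segment with $U_e/p_j>1/\pi_i$ and spends nothing on those with $U_e/p_j<1/\pi_i$. It spends its whole budget, so its bundle is optimal. ∎

**2.3 The pivoting algorithm.** At scale $\Delta>0$, define the *units*

$$\kappa_w=\begin{cases}\Delta&\text{in type I},\\ \Delta\pi_w&\text{in type II},\end{cases}\qquad \kappa_e=\min(\kappa_u,\ \kappa_v/a_e).$$

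In both types, raising $\pi$ never decreases a unit. Changing $z_e$ by at most $\kappa_e$ changes $\mathrm{ex}_w$ by at most $\kappa_w$ at either end $w$. Moreover,

$$\kappa_v=a_e\kappa_u\quad\text{whenever $e=(u,v)$ is tight.}\tag{2.6}$$

A segment is *low* if $z_e<\kappa_e$ and *high* if $z_e>c_e-\kappa_e$. It may be both, and it is *free* if it is neither. The *surplus* of a node is its excess less a reserve:

$$h_w=\mathrm{ex}_w-2\deg(w)\,\kappa_w.$$

For fixed $\Delta$, this is an affine function of $z$ and $\pi_w$ that is non-increasing in $\pi_w$.

Put $D=(3sW)^{4s}$ and $\delta=D^{-3}$. Define $\pi^0_u=\delta/(2W)$ on $L$ and $\pi^0_v=\delta$ on $R$. The scaling phases maintain three invariants.

- **(I1)** $0\le z\le c$. Segments with $g_e<0$ are low, and segments with $g_e>0$ are high. In particular, free segments are tight.
- **(I2)** The free segments form a forest.
- **(I3)** $\pi\ge\pi^0$, and $\pi_w=\pi_w^0$ whenever $h_w<0$.

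A *round* removes one unit of surplus from a *root* $o$ with $h_o\ge2\kappa_o$. Bars denote values at the start of the round, and a node $w$ is *poor* if $\bar h_w<0$. At the start we shift the bounds to

$$\mathrm{lo}_e=\begin{cases}\bar z_e&\text{if $e$ is low},\\0&\text{otherwise},\end{cases}\qquad \mathrm{hi}_e=\begin{cases}\bar z_e&\text{if $e$ is high},\\c_e&\text{otherwise}.\end{cases}$$

The polyhedron $P$ of the round is given by

$$\mathrm{lo}\le z\le\mathrm{hi},\qquad \gamma,\sigma\ge0,\qquad \pi\ge\bar\pi,\qquad h_o\ge\bar h_o-\bar\kappa_o,$$

$$\pi_w=\bar\pi_w\ \text{ and }\ h_w\ge\bar h_w\ \text{ for poor }w,\qquad h_w=\bar h_w\ \text{ for all other }w\ne o.$$

> **Algorithm 2.1 (Round at $o$).** Let $F$ be the forest of free segments. While $h_o>\bar h_o-\bar\kappa_o$, let $S$ be the node set of the tree of $F$ containing $o$, and perform the first step that applies.
>
> **(a)** Some tight segment $e=(u,v)$ has exactly one end in $S$, and either $u\in S$ and $z_e<\mathrm{hi}_e$, or $v\in S$ and $z_e>\mathrm{lo}_e$. Add $e$ to $F$.
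>
> **(b)** $S$ contains a poor node $y$. Change $z$ on the tree path from $o$ to $y$ so that $h_o$ falls, $h_y$ rises and all other surpluses stay fixed. Stop when $h_o$ reaches its bound.
>
> **(c)** Otherwise, multiply $\pi$ on $S$ by a growing common factor, changing $z$ on the tree so that $h_w$ stays fixed for all $w\ne o$. Stop when $h_o$ reaches its bound or a non-tight segment becomes tight.

Step (a) is the complementary pivot rule: $z_e$ is released from a bound once its complementary variable vanishes. Ties may be broken arbitrarily.

> **Algorithm 2.2 (Scaling).** Start with $z=0$, $\pi=\pi^0$ and $\Delta=2W^2/\delta$.
>
> 1. While some node $o$ has $h_o\ge2\kappa_o$, run a round at $o$.
> 2. Treat the non-free segments one at a time. Move $z_e$ to $0$ if $e$ is low and $g_e\le0$, and to $c_e$ otherwise.
> 3. If $\Delta>\delta$, halve $\Delta$ and return to Step 1.
> 4. Let $F$ be the forest of free segments and $\xi$ the current vector of excesses. Decrease $t$ from $1$ to $0$ in the system below, and output the resulting point.
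>
> $$\mathrm{ex}=t\xi,\qquad\begin{cases}\gamma_e=\sigma_e=0&\text{if }e\in F,\\ z_e=0,\ \gamma_e=0&\text{if Step 2 put $z_e$ at }0,\\ z_e=c_e,\ \sigma_e=0&\text{if Step 2 put $z_e$ at }c_e.\end{cases}\tag{2.7}$$

**2.4 Running time.** A *phase* is one pass through Steps 1–3. The analysis consists of three statements.

**Theorem 2.3 (One Round).** *Suppose (I1)–(I3) hold at the start of a round. The round starts at a vertex of $P$, follows edges of $P$ on which $\pi_o-h_o$ strictly increases, and ends within $2s+1$ steps. It preserves (I1)–(I3), and it lowers $\Phi=\sum_w\max(h_w/\kappa_w,1)$ by at least $1$.*

**Theorem 2.4 (One Phase).** *Every phase starts with (I1)–(I3) and contains at most $16s$ rounds.*

**Theorem 2.5 (Last Edge).** *System (2.7) has a unique solution $X(t)$ for each $t$. The point reached before Step 4 is $X(1)$, and $X(0)$ solves the LCP.*

## 3 The perfect price discrimination model

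Here a segment $e$ between buyer $i$ and good $j$ limits the quantity bought: $0\le x_e\le A_e$. An unlimited segment can be given the limit $2$. Buyer $i$ announces a rate $r_i$ and pays $1/r_i$ per unit of utility. The middleman obtains good $j$ at price $p_j$. He sells all of segment $e$ if $U_e/p_j>r_i$, none of it if $U_e/p_j<r_i$, and any amount in case of equality. The buyer's optimal rate is the largest $r$ at which it can spend its budget, that is, the largest $r$ with

$$\sum_{e\ni i:\ U_e/p_j\ge r}U_eA_e\ \ge\ rM_i.\tag{3.1}$$

In an equilibrium, all rates are optimal, all goods are sold and all money is spent.

To obtain our LCP, we exchange the roles of buyers and goods and invert the prices.

**Theorem 3.1 (LCP for Price Discrimination).** *Let $L$ be the goods and $R$ the buyers, and put $b=1$, $c=A$, $d=M$. A solution of the type II LCP gives an equilibrium with $x=z$, $p_j=1/\pi_j$ and $r_i=\pi_i$.*

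*Proof.* Prices and rates are positive by Lemma 2.1. Since $g_e=U_e/p_j-r_i$, condition (2.5) is the middleman's rule. Condition (2.4) says that every good is sold and that buyer $i$ pays $\sum_{e\ni i}U_ex_e/r_i=M_i$.

Every segment that $i$ uses has $U_e/p_j\ge r_i$, so (3.1) holds at $r=r_i$. For $r>r_i$, all segments in the sum are fully bought, so the sum is at most $r_iM_i<rM_i$. Thus $r_i$ is optimal. ∎

In both models, (2.1) is exactly the hypothesis of Theorem 1.1.

## 4 Proofs

**4.1 The One Round Theorem.** We begin with a bound that rules out unbounded rays.

**Lemma 4.1.** *(I1) and (I3) imply $\pi_w\le sW^2$ for every node $w$.*

*Proof.* If $h_w<0$, then $\pi_w=\pi_w^0\le1$. If $v\in R$ and $h_v\ge0$, then $\pi_v\le\sum_{e\ni v}a_ez_e\le sW^2$. If $u\in L$ and $h_u\ge0$, then (2.1) gives

$$\sum_{e\ni u}(c_e-z_e)\ge\mathrm{ex}_u\ge2\deg(u)\kappa_u.$$

So some $e=(u,v)$ is not high. By (I1), $g_e\le0$, and hence $\pi_u\le\pi_v\le sW^2$. ∎

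*Proof of Theorem 2.3.* Throughout the round, $F$ is a forest of tight segments, $F$ and $S$ only grow, and $z$ changes only on the tree spanning $S$.

*The bounds on $z$ are respected.* For $w\in S$, put $\mu_w=\kappa_w\bar\kappa_o/\kappa_o$. All units on $S$ change by a common factor, so $\mu_w$ is constant once $w$ has joined $S$. At that moment $\kappa_w=\bar\kappa_w$ and $\kappa_o\ge\bar\kappa_o$, so $\mu_w\le\bar\kappa_w$.

By (2.6), a tree segment has $\mu_v=a_e\mu_u$. Raising $z_e$ by $\theta\mu_u$ therefore transfers exactly $\theta$ from $h_u/\mu_u$ to $h_v/\mu_v$. In step (c), raising $\pi_w$ causes a non-negative loss in $h_w/\mu_w$. Each tree segment must transfer, away from $o$, the total loss of the nodes beyond it. This amount lies between $0$ and the decrease in $h_o/\mu_o$. The same bounds hold in step (b).

Over the whole round, $h_o/\mu_o=h_o/\bar\kappa_o$ falls by at most $1$. So $z_e$ moves monotonically, upward if $u$ is the end nearer $o$ and downward otherwise, by a total of at most

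$$\mu_u=\mu_v/a_e\le\bar\kappa_e.$$

An initially free segment has this much room in both directions. A segment added in step (a) has positive room in the required direction, and by the definition of $\mathrm{lo}$ and $\mathrm{hi}$, positive room is at least $\bar\kappa_e$. Hence $\mathrm{lo}\le z\le\mathrm{hi}$ throughout. The other constraints of $P$ hold by construction. Also, the node $y$ in step (b) gains at most $\mu_y$, so it ends with $h_y<\kappa_y$.

*The invariants are preserved.* We claim that throughout the round

$$g_e<0\Rightarrow z_e=\mathrm{lo}_e,\qquad g_e>0\Rightarrow z_e=\mathrm{hi}_e.\tag{4.1}$$

This holds initially by (I1), and $z_e$ changes only while $e$ is tight. A segment ceases to be tight only at the start of a step (c), when it has exactly one end in $S$. If that end is $u$, then $g_e$ becomes positive, and $z_e=\mathrm{hi}_e$ because step (a) did not apply. The other case is symmetric. This proves (4.1).

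Now (I1) follows from $\mathrm{lo}_e<\bar\kappa_e$, $\mathrm{hi}_e>c_e-\bar\kappa_e$ and $\bar\kappa_e\le\kappa_e$. Segments outside $F$ remain low or high, which gives (I2). Poor nodes keep their value of $\pi$, and all other nodes keep $h_w\ge0$, which gives (I3).

*The round is short.* Every step (c) stops, by Lemma 4.1. The quantity $g_e$ is constant while neither end of $e$ is in $S$, monotone while one end is, and of constant sign once both are. So each segment passes from non-tight to tight at most once. There are therefore at most $s$ steps (a), at most $s$ steps ending at a newly tight segment, and one final step.

*The path follows edges.* During a step (b) or (c), the following constraints of $P$ hold with equality:

- for $e\in F$, both $\gamma_e\ge0$ and $\sigma_e\ge0$;
- for $e\notin F$, one bound on $z_e$, and one of $\gamma_e\ge0$ and $\sigma_e\ge0$;
- $\pi_w=\bar\pi_w$ for $w\notin S$, and also for $w=y$ in step (b);
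- $h_w=\bar h_w$ for $w\ne o$, except for $w=y$ in step (b).

These equations leave one parameter, namely $h_y$ in step (b) and $\pi_o$ in step (c). Indeed, once the parameter is fixed, tightness of the tree determines $\pi$, and hence $\gamma$. The surpluses then determine $z$ on $F$, by repeatedly removing a leaf other than $o$. So the step moves along an edge of $P$. It stops where continuing would violate $\gamma_e\ge0$, $\sigma_e\ge0$ or the bound on $h_o$, that is, at a vertex. The starting point is a vertex by the same argument, since there $\pi=\bar\pi$ and $h=\bar h$.

*Progress.* Step (b) lowers $h_o$ and fixes $\pi_o$. Step (c) raises $\pi_o$ and does not raise $h_o$. So $\pi_o-h_o$ strictly increases on every edge.

At the end of the round, $h_o/\kappa_o\le\bar h_o/\bar\kappa_o-1$, and the right side is at least $1$. So the root's term in $\Phi$ drops by at least $1$. The term of each poor node stays equal to $1$. Every other node keeps its non-negative surplus while its unit does not decrease. ∎

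**4.2 The One Phase Theorem.** We first record the effect of Step 2. A segment sent to $0$ is low and has $g_e\le0$. By (I1), any other non-free segment is high and has $g_e\ge0$. Free segments are tight. Hence

$$\text{Step 2 establishes (2.5) and changes each $\mathrm{ex}_w$ by at most }\deg(w)\kappa_w.\tag{4.2}$$

*Proof of Theorem 2.4.* Initially $z=0$ and all $g_e<0$, so the invariants hold. Since $\kappa_u\ge W\ge b_u$ on $L$ and $\mathrm{ex}_v<0$ on $R$, all surpluses are negative, and the first phase has no rounds.

Consider the passage from one phase to the next. Invariant (I1) follows from (2.5). Invariant (I2) holds because every segment that was not free now sits at $0$ or $c_e$.

Let $\kappa_w$ denote the old unit. Halving $\Delta$ releases $\deg(w)\kappa_w$ from the reserve. By (4.2), Steps 2 and 3 together raise $h_w$ by an amount between $0$ and $2\deg(w)\kappa_w$. In particular (I3) is preserved.

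Step 1 ended with $h_w<2\kappa_w$, so the new surplus is less than $4+4\deg(w)$ new units. The next phase therefore starts with $\Phi\le\sum_w8\deg(w)=16s$. Theorem 2.3 completes the induction. ∎

**4.3 The Last Edge Theorem.**

*Proof of Theorem 2.5.* By (4.2), the current point satisfies (2.2), (2.3), and (2.7) with $t=1$. Put $\eta=5s^2W^2\delta<1$. We claim that

$$|\xi_w|\le\eta\ \text{ for all }w,\qquad \xi_u>0\ \text{ for }u\in L.$$

Since $\Delta\le\delta$, Lemma 4.1 gives $\kappa_w\le sW^2\delta$. By (4.2), $\xi_w\le(2+3\deg(w))\kappa_w\le\eta$.

For the lower bounds, if $h_w\ge0$ before Step 2, then $\xi_w\ge\deg(w)\kappa_w>0$. Otherwise $\pi_w=\pi_w^0$. For $w\in R$ this gives $\xi_w\ge-W\delta$. For $w\in L$ it gives $g_e<0$, and so $z_e=0$, on all segments at $w$, whence $\xi_w=b_w>0$. This proves the claim.

Thus $\xi_u$ is not an integer for any $u\in L$. Since $z$ is integral outside $F$, every such $u$ meets $F$. Consequently every tree of $F$, including every single-node tree, contains a node of $R$.

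For fixed $t$, system (2.7) is square. Let $(z',\gamma',\pi')$ solve its homogeneous version. Then $z'$ vanishes outside $F$, and on each tree $T$ we have $\pi'=\theta\pi$ for some scalar $\theta$, where $\pi$ is the current vector. Add the excess equations of $T$ with weights $1/\kappa_w$. The $z'$ terms cancel by (2.6), leaving

$$\theta\sum_{v\in T\cap R}d_v\pi_v/\kappa_v=0.$$

So $\pi'=0$. Then $\gamma'=0$, and removing leaves gives $z'=0$. The system is nonsingular.

Its matrix is integral, has order at most $4s$, and has rows of $\ell_1$-norm at most $3sW$. All its minors are therefore at most $D$ in absolute value. Cramer's rule gives $\|X(0)-X(1)\|_\infty\le2sD\eta$. Hence at $X(0)$, every inequality in (2.2) has slack at least

$$-3W\cdot2sD\eta=-30s^3W^3/D^2>-1/D.$$

At $t=0$ the right-hand side is integral, so each slack is a fraction with denominator at most $D$. It must be non-negative. Thus $X(0)$ satisfies (2.2), and (2.7) gives (2.3) and (2.4). ∎

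**4.4 The Main Theorem.**

*Proof of Theorem 1.1.* The output is an equilibrium by Theorems 2.5, 2.2 and 3.1. The path consists of pieces of three kinds, each starting where the previous one ended.

- A round follows edges of $P$, with potential $\pi_o-h_o$.
- Step 2 is a sequence of bound flips. It follows edges of the box in which each non-free $z_e$ lies between its old and new values and all other variables are fixed. The potential is $\sum\pm z_e$, with signs given by the directions of motion.
- Step 4 takes place in the polyhedron defined by (2.2), $\mathrm{ex}=t\xi$ and $0\le t\le1$. By Theorem 2.5, equations (2.7) cut out an edge from $X(1)$ to $X(0)$. The potential is $-t$.

There are $O(\log D)=O(s\log(2sW))$ phases. Each has at most $16s$ rounds of at most $2s+1$ steps, followed by at most $s$ flips. This gives the pivot bound.

It remains to bound the size of the numbers. Each vertex visited is the unique solution of a linear system of order $O(s)$. Clear the denominator of $\Delta$, which has $O(\log D)$ bits. The matrix then has integer entries of $O(\log D)$ bits. The right-hand side is an integer affine function of the point at which the algorithm entered the current polyhedron.

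By Cramer's rule, a common denominator for the vertex is obtained from one for that entry point by multiplying by a determinant of $O(s\log D)$ bits. There are polynomially many polyhedra, so all denominators have polynomial length. The coordinates are bounded by (I1) and Lemma 4.1, so the numerators do too. Each step requires only solving a linear system and performing a ratio test, and hence takes polynomial time. ∎

## 5 Comparison with related work

Complementary pivoting originates with Lemke and Howson (see [9]), and pivoting algorithms for linear markets appear in [1, 4]. The only earlier proof we know of a polynomial pivot bound for the two models is that of Garg, Mehta, Sohoni and Vishnoi [6]. We take from them the notion of a Simplex-like algorithm and the type I LCP, for which they also observe that prices are positive. For price discrimination they use an LCP in which the segment bounds depend on prices. Our type II form has constant bounds, which lets one proof handle both models.

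The algorithm of [6] lowers one utility at a time. Its analysis follows two moving components, which can both gain and lose nodes, and needs utilities that are powers of a common base to stop nodes from returning. Degeneracy and the starting equilibrium require separate treatment, and the FPTAS requires a sensitivity analysis. Here a single tree grows, the initial allocation is zero, and the utilities are never altered, so none of those arguments is needed. One feature of [6] that we do not retain, and that their main theorem does not assert, is that the polyhedra are nested and fixed in advance. We make no claim about the problem of [2] itself.

The scaling tools come from network flows. Ignoring residual capacities below the current scale, and saturating them between phases, is due to Edmonds and Karp [5]. Orlin [10] applied scaling to linear Fisher markets, building on the ascending-price algorithm of [3]. Our bookkeeping is closest to Végh's algorithm for concave generalized flows [13]. From it we take units proportional to node labels, a reserve proportional to the degree, and the rule that a node short of its reserve keeps its initial label. Orlin, Plotkin and Tardos [11] used capacity scaling to guide dual network simplex pivots, and relaxing bounds is a familiar remedy for degeneracy in linear programming (see [7]). What we add is the observation that, with the bounds shifted, one scaling step in either market is a short complementary pivot path.
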